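# Two-Layers Model Predictive Coverage Control in a Known Environment: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage control asks a team of agents to spread over a region according to a density. Rickenbach, Köhler, Scampicchio, Zeilinger and Carron treat constrained nonlinear agents with a two-layers scheme, in which a server sends Voronoi centroids to local model predictive controllers (MPC). Their main theorem assumes a known density, cost controllability, suitable costs, a long horizon and a feasible start. It asserts recursive feasibility, safety, finite-time partition updates and convergence. We give a short, self-contained proof of a corrected form of this theorem. The key observation is that successive centroids become arbitrarily close for a purely geometric reason. A correction is unavoidable, since we give counterexamples to the printed statement. We prove the last two assertions provided that the centroids are asymptotically admissible setpoints, and that the partition does not freeze with some, but not all, generators exactly at their centroids. Convergence is to the set of centroidal configurations, and to a single one if this set is finite.

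**Index Terms.** Coverage control, nonlinear predictive control, cooperative control, centroidal Voronoi tessellations.

## I. Introduction

In *coverage control*, each agent should come to rest at the centroid of its own Voronoi cell. With nonlinear dynamics and collision constraints, two processes interact. Each agent needs time to approach its centroid, and meanwhile the cells and their centroids move. The main result of Rickenbach et al. [1, Theorem 2] concerns an MPC scheme that coordinates the two. This paper gives a simpler analysis of the same scheme.

*Related Work:* Lloyd's iteration [2], [3] alternates between forming cells and moving to their centroids. Its limit points are studied in [4], and convergence to a single limit is proved in [5] under analyticity assumptions. Cortés et al. [6, Proposition 3.3] allow partial moves given by a continuous map. They obtain convergence to the set of centroidal configurations, and to one of them if the set is finite.

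Carron and Zeilinger [7] combined this approach with tracking MPC [8]. The scheme of [1] adds collision avoidance and removes terminal constraints, using [9], [10]. Its proof fixes the partition, bounds a Lyapunov function from both sides, derives exponential convergence, estimates the cost of a test trajectory, and finally invokes [6]. The later extension to periodic densities [11] also builds on [6], and assumes finitely many optimal configurations.

*Contributions:* We reverse the order of the argument. We first show, without using the dynamics, that the increments of the centroids vanish (Lemma 2). Each agent then faces its own tracking problem with a vanishing perturbation, which one subsequence argument settles. This removes the Lyapunov bounds, the exponential estimate, the test-trajectory cost estimate and the convergence theorem of [6]. It also removes the need for a continuous update map, which is not constructed in [1]. No stability or convergence theorem is imported.

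Several ingredients are known, and we reprove them. The tail estimate in Lemma 1 is that of [9]; see also [12]. The setpoint perturbation in Appendix C comes from [8], [10] and [1, Proposition 2]. Property (8) is essentially [1, Lemma 1], and the optimality of Voronoi cells is classical [3], [6]. Our contribution is Lemma 2 and its use to decouple the two layers.

Feasibility and safety are proved under the hypotheses of [1]. The update and convergence claims are false as printed, so we prove them under two further conditions: asymptotically admissible centroids (C1), and no freezing at a partly centroidal partition (C2). Neither can be dropped. For non-centroidal starts, they exclude no run on which the printed conclusion is true (Proposition 1). Convergence means that the distance between the agents and their centroids tends to zero, as in [1, Section II-B]. As in [6], we obtain a single limit only when there are finitely many centroidal configurations.

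*Outline:* Sections II–IV describe the problem, the controller and the partition update. Section V states the theorem, Section VI shows why its conditions are needed, and Section VII concludes. The proofs are in the Appendix.

*Notation:* $\mathbb B_o$ is the closed Euclidean ball of radius $o$ about the origin, and $\mathbb V\ominus\mathbb B_o=\{y: y+\mathbb B_o\subseteq\mathbb V\}$. For a fixed $\epsilon>0$, we write $\mathbb V^{\rm int}=\mathbb V\ominus\mathbb B_\epsilon$.

## II. Problem Formulation

### A. Dynamics and Constraints

Let $\mathbb A\subset\mathbb R^D$ be a compact convex polytope with nonempty interior. Agent $i\in\{1,\dots,M\}$ has dynamics and position

$$x_{i,k+1}=f_i(x_{i,k},u_{i,k}),\qquad p_{i,k}=C_ix_{i,k},\tag{1}$$

and must satisfy $x_{i,k}\in\mathbb X_i$ and $u_{i,k}\in\mathbb U_i$.

**Assumption 1.** Each $f_i$ is known and Lipschitz, the states are measured exactly, and $\mathbb X_i,\mathbb U_i$ are compact.

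Every agent fits in a ball of radius $r_{\max}>0$. There is therefore no collision while the configuration lies in the compact set

$$\mathbb G=\{g\in\mathbb A^M:\ \|g_i-g_j\|\ge 2r_{\max}\text{ for all }i\ne j\}.$$

### B. Coverage Control

Let $\phi\ge0$ be a known integrable density on $\mathbb A$. *Generators* $g\in\mathbb G$ determine cells, masses and centroids:

$$\begin{gathered}\mathbb W_{g,i}=\{q\in\mathbb A:\|q-g_i\|\le\|q-g_j\|\ \ \forall j\},\\ m_i(g)=\int_{\mathbb W_{g,i}}\phi(q)\,dq,\qquad c_i(g)=\frac1{m_i(g)}\int_{\mathbb W_{g,i}}q\,\phi(q)\,dq .\end{gathered}\tag{2}$$

We take the centroids to be well defined, that is, $m_i>0$ on $\mathbb G$. This holds, for instance, if $\phi>0$ almost everywhere. We call $g$ *centroidal* if $g=c(g)$.

The cost of serving the cells of $g$ from positions $p\in\mathbb A^M$ is

$$\begin{aligned}H(p,g)&=\sum_i\int_{\mathbb W_{g,i}}\|q-p_i\|^2\phi(q)\,dq\\&=H(c(g),g)+\sum_i m_i(g)\|p_i-c_i(g)\|^2,\end{aligned}\tag{3}$$

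where the second line follows by expanding the square.

Distinct cells meet only in bisecting hyperplanes. If $g^n\to g$ in $\mathbb G$, the indicator functions of the cells converge outside the bisecting hyperplanes of $g$. By dominated convergence, $H$ and $c$ are continuous, and hence uniformly continuous on their compact domains.

## III. Control Framework

### A. Nonlinear Tracking MPC

Given $g$, agent $i$ is confined to the tightened cell $\mathbb P_i(g)=\mathbb W_{g,i}\ominus\mathbb B_{r_{\max}}$, as in [1, Section IV]. Its *admissible setpoints* form the compact set

$$\mathbb S_i(g)=\{s=(\bar x,\bar u)\in\mathbb X_i^{\rm int}\times\mathbb U_i^{\rm int}:\ f_i(\bar x,\bar u)=\bar x,\ C_i\bar x\in\mathbb P_i(g)^{\rm int}\}.$$

A trajectory $(x_l,u_l)_{l=0}^{n-1}$ of (1) is *$g$-admissible* if $x_l\in\mathbb X_i$ and $u_l\in\mathbb U_i$ for all $l$, and $C_ix_l\in\mathbb P_i(g)$ for $l\ge1$. Its *tracking cost* for $s$ is $V=\sum_l\ell_i(x_l,u_l,s)$, with a continuous stage cost $\ell_i$. Put $\ell_i^*(x,s)=\min_{u\in\mathbb U_i}\ell_i(x,u,s)$.

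The *target cost* $\ell_{T,i}$ penalizes the offset from a reference. We take this to mean that it is continuous, nonnegative, and zero exactly at the origin.

A *plan* consists of a setpoint $s\in\mathbb S_i(g)$ and a $g$-admissible trajectory of length $N$ from the current state. Given a reference $r\in\mathbb A$, the agent solves

$$\min_{\text{plans}}\ V+\ell_{T,i}(C_i\bar x-r)\qquad\text{subject to }V\le V_{\max,i},\tag{4}$$

where $V_{\max,i}>0$ is fixed. If (4) is feasible, a minimizer exists by compactness. Any minimizer may be used.

### B. Costs and Horizon

The following are Assumptions 2, 3 and 5 of [1], without the upper bound in [1, (11)] and without [1, (24)]. They are needed only for the generators $g$ and references $r$ that the algorithm uses. As in [1], the constants do not depend on $g$ or $r$. Let $d_i(\zeta)^2=\sum_j\zeta_j^{\eta_{i,j}}$, with positive even exponents $\eta_{i,j}$.

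**Assumption 2.** There are $\chi_i,\gamma_i>0$ with the following property. If $s\in\mathbb S_i(g)$ and $\ell_i^*(x,s)\le\chi_i$, then for every $n\ge1$ some $g$-admissible trajectory of length $n$ from $x$ has tracking cost at most $\gamma_i\ell_i^*(x,s)$.

**Assumption 3.** There are $\alpha_i>0$ and $\xi_{1,i},\xi_{2,i}\ge0$ such that, for $x\in\mathbb X_i$, $u\in\mathbb U_i$ and $s=(\bar x,\bar u),\hat s\in\mathbb S_i(g)$,

$$\ell_i^*(x,s)\ge\alpha_i\,d_i((x,\bar u)-s)^2,\tag{5a}$$

$$\ell_i(x,u,\hat s)\le\xi_{1,i}\,\ell_i(x,u,s)+\xi_{2,i}\,d_i(\hat s-s)^2.\tag{5b}$$

**Assumption 4.** Let $\mathbb T$ be the set of minimizers of $\ell_{T,i}(C_i\bar x-r)$ over $\mathbb S_i(g)$, and let $\delta(s)=\min_{s'\in\mathbb T}d_i(s-s')$. There are $\beta_{1,i},\beta_{2,i}>0$ such that, for each $s=(\bar x,\bar u)\in\mathbb S_i(g)$ and $t\in[0,1]$, some $\hat s=(\hat x,\hat u)\in\mathbb S_i(g)$ satisfies

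$$d_i(\hat s-s)\le\beta_{1,i}\,t\,\delta(s),\tag{6a}$$

$$\ell_{T,i}(C_i\hat x-r)\le\ell_{T,i}(C_i\bar x-r)-\beta_{2,i}\,t\,\delta(s)^2.\tag{6b}$$

Set $\gamma=\max_i\max\{2,\gamma_i,V_{\max,i}/\chi_i\}$ and $\theta=1-1/\gamma$. Let $N^*$ be the least $N$ with

$$\gamma^2\theta^N<1.\tag{7}$$

Then $2\le N^*\le\lceil2\gamma\ln\gamma\rceil$. The horizon is left implicit in [1, Theorem 2]. Condition (7) is the explicit one used in [1, Appendix C], where the constant is at least our $\gamma$.

## IV. Partition Update, Collision Avoidance, and Recursive Feasibility

Let $g_k$ be the generators in use at time $k$, and let $c_k=c(g_k)$. Agent $i$ solves (4) with $g=g_k$ and $r=c_{i,k}$. Denote its optimal setpoint by $s_{i,k}=(\bar x_{i,k},\bar u_{i,k})$ and its tracking cost by $V_{i,k}$, and put $\bar p_{i,k}=C_i\bar x_{i,k}$. The candidates for the next generators are $\bar p_k$.

For $g\in\mathbb G$ and $o\ge r_{\max}$,

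$$y_i+\mathbb B_o\subseteq\mathbb W_{g,i}\ \ \forall i\quad\Longrightarrow\quad y\in\mathbb G\ \text{ and }\ y_i+\mathbb B_o\subseteq\mathbb W_{y,i}\ \ \forall i.\tag{8}$$

Indeed, the balls lie in $\mathbb A$ and have disjoint interiors, so $\|y_i-y_j\|\ge2o$. A point within distance $o$ of $y_i$ is then at distance at least $o$ from every other $y_j$. Taking $o=r_{\max}+\epsilon$ shows that $\bar p_k\in\mathbb G$ and $\bar p_{i,k}\in\mathbb P_i(\bar p_k)^{\rm int}$.

An update requires two tests, which are [1, (20) and (21)]. Let $z_{i,1},\dots,z_{i,N-1}$ be the states predicted by the optimal plan. Let $z_{i,N},z_{i,N+1}$ be the next two states under the input $\bar u_{i,k}$. The *feasibility test* is

$$z_{i,l}\in\mathbb X_i,\qquad C_iz_{i,l}\in\mathbb P_i(\bar p_k),\qquad \bar p_{i,k}\in\mathbb P_i(\bar p_k)^{\rm int}\qquad\forall i,l.\tag{9}$$

The *progress test* is

$$\|\bar p_{i,k}-c_{i,k}\|\le\|g_{i,k}-c_{i,k}\|\quad\text{for all }i,\text{ strictly for some }i.\tag{10}$$

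One lemma covers the steps with and without an update.

**Lemma 1.** *Let Assumptions 1–3 hold and $N\ge N^*$. Suppose that (4) is feasible for all agents at time $k$ and the first optimal inputs are applied. Suppose also that either $g_{k+1}=g_k$, or (9) holds and $g_{k+1}=\bar p_k$. Then at time $k+1$ agent $i$ has a feasible plan with setpoint $s_{i,k}$ and tracking cost at most $\rho V_{i,k}$, where $\rho=\theta+\gamma\theta^N<1$.*

## V. Two-Layers Coverage MPC Algorithm

> **Algorithm 1** ([1, Algorithm 1]). Set $g_0=p_0$. For $k=0,1,\dots$:
>
> 1. Each agent solves (4) with $g=g_k$ and $r=c_i(g_k)$, and applies the first input.
> 2. If (9) and (10) hold, *update* by setting $g_{k+1}=\bar p_k$. Otherwise set $g_{k+1}=g_k$.

Test (10) guarantees no definite amount of progress, and it allows a generator to jump far while barely lowering the cost. The next lemma shows that the increments of the centroids vanish nevertheless.

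**Lemma 2.** *If a sequence $(g_k)$ in $\mathbb G$ satisfies $H(g_{k+1},g_k)\le H(g_k,g_k)$ for all $k$, then $c(g_{k+1})-c(g_k)\to0$.*

The proof in [1] takes for granted that approaching a minimizer of the target cost makes (10) hold. This can fail in two ways, which the following conditions on a run exclude.

**(C1)** The centroids are asymptotically admissible. That is, for each $i$,
$$\lambda_{i,k}:=\min_{(\bar x,\bar u)\in\mathbb S_i(g_k)}\ell_{T,i}(C_i\bar x-c_{i,k})\to0 .$$
In particular, this holds if every reference is the position of an admissible setpoint.

**(C2)** The generators do not stay forever at a configuration $g$ in which $g_i=c_i(g)$ holds exactly for some, but not all, agents.

**Theorem 1.** *In the setting of Sections II and III, with cells of positive mass and positive definite target costs, let Assumptions 1–4 hold and $N\ge N^*$. Suppose that $p_0\in\mathbb G$ and that (4) is feasible for all agents at $k=0$. Then under Algorithm 1:*

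*(i) Problem (4) is always feasible, the state and input constraints hold, and the agents never collide.*

*If the run also satisfies (C1) and (C2), then:*

*(ii) Whenever $g_k$ is not centroidal, an update occurs at some finite time $k'\ge k$.*

*(iii) $p_k-c(p_k)\to0$, so every limit point of $(p_k)$ is centroidal. If $\mathbb G$ contains finitely many centroidal configurations, then $p_k$ converges to one of them.*

The restriction in (ii) to non-centroidal $g_k$ is also made in [1, Appendix A], since otherwise (10) cannot hold. The requirement $p_0\in\mathbb G$ follows from the initial spacing assumed in [1, Section IV].

## VI. Examples and Necessity of the Conditions

Nothing in this section is used in the proof of Theorem 1.

### A. Mathematical Set-up

Take $\mathbb A=[0,1]$, $r_{\max}=\epsilon=0.05$ and $V_{\max}=1$. Each agent has state $x=(p,v)\in[-2,2]^2$, position $p$, input $u\in[-2,2]$ and dynamics $f(x,u)=(u,0)$. Its setpoints are $s=(\bar p,0,\bar p)$. Let $d$ be the Euclidean norm, and let

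$$\ell=(p+v-\bar p)^2+v^2+(u-\bar p)^2,\qquad\ell_T(y)=y^2 .$$

Assumption 1 is clear. The constant input $\bar p$ has tracking cost $\ell^*(x,s)$, which gives Assumption 2 with $\gamma_i=1$ and $\chi_i=\epsilon^2/2$. The function $\ell^*$ is a positive definite quadratic form in $x-\bar x$, and (5b) holds with $\xi_1=\xi_2=2$. Moving a setpoint the fraction $t$ of the way to the minimizer gives Assumption 4 with $\beta_1=1$ and $\beta_2=1/2$.

The two inequalities of [1] that we omitted also hold. The upper bound in [1, (11)] holds because $\ell^*$ is quadratic. Inequality [1, (24)], read with its factor $\epsilon'$ equal to $1$, holds because $\ell_T$ is Lipschitz on bounded sets.

### B. An Inadmissible Centroid

Let $M=1$, $\phi(q)=q^{98}$ and $x_0=(0.5,0)$. The only centroidal configuration is $0.99$, but the agent is confined to $[0.05,0.95]$. Thus (C2) holds and convergence fails.

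### C. A Frozen Partition

Let $M=2$, $\phi\equiv1$, $x_{1,0}=(0.2,0.1)$ and $x_{2,0}=(0.6,0)$. Then $g_0=(0.2,0.6)$ and $c_0=(0.2,0.7)$. The admissible setpoint positions are $[0.1,0.3]$ and $[0.5,0.9]$, so both centroids are admissible.

For every horizon, (4) is solved by $\bar p=(p+v+r)/2$ and the constant input $\bar p$, whenever this plan is feasible. As long as there is no update, this gives

$$\bar p_{1,k}=0.2+0.1\cdot2^{-k-1},\qquad\bar p_{2,k}=0.7-0.1\cdot2^{-k-1}.$$

Test (10) demands $\bar p_{1,k}=0.2$ exactly, so no update ever occurs. The positions tend to $(0.2,0.7)$, whose centroids are $(0.225,0.725)$. Thus (C1) holds, while both (ii) and (iii) fail.

### D. Necessity in General

**Proposition 1.** *Assume the hypotheses of Theorem 1(i), and let $p_0$ be non-centroidal. If (ii) holds and $p_k$ converges to a centroidal configuration, then (C1) and (C2) hold.*

## VII. Discussion and Conclusions

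The cost saved by redrawing the cells is summable, and so the centroids move less and less. This lets us analyze each agent across all partition updates at once, instead of between consecutive ones.

The freezing in Section VI-C has a simple remedy. If (10) is replaced by the weaker test $H(\bar p_k,g_k)<H(g_k,g_k)$, then Theorem 1 holds without (C2); see Remark 1.

We neither prove nor refute convergence to a single limit when there are infinitely many centroidal configurations. The learning and one-layer variants [1, Theorems 3–5] are not treated here.

## Appendix

We drop the index $i$ whenever an argument concerns a single agent.

### A. Proof of Lemma 1

Let $(x_l,u_l)_{l=0}^{N-1}$ be the optimal trajectory at time $k$. Put $a_l=\ell(x_l,u_l,s_k)\ge0$ and $R_l=a_l+\dots+a_{N-1}$.

We claim that $R_l\le\gamma a_l$. If $a_l>\chi$, this follows from $R_l\le V_{\max}\le\gamma\chi$. If $a_l\le\chi$, Assumption 2 offers a replacement for the tail from $x_l$ that costs at most $\gamma a_l$, and the optimal tail costs no more.

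Hence $R_{l+1}=R_l-a_l\le\theta R_l$, so

$$R_1\le\theta V_k,\qquad a_{N-1}\le\theta^{N-1}V_k\le\theta^{N-1}\gamma\chi\le\chi .$$

The last step uses $\gamma\theta^{N-1}\le\gamma^2\theta^N<1$.

The setpoint $s_k$ and the states $x_1,\dots,x_{N-1}$ satisfy the constraints for $g_{k+1}$, either because $g_{k+1}=g_k$ or by (9). Follow the old trajectory from $x_1$ to $x_{N-1}$, and finish with the trajectory of length two that Assumption 2 provides from $x_{N-1}$ for $g_{k+1}$. This plan has length $N$ and tracking cost at most

$$R_1+(\gamma-1)a_{N-1}\le(\theta+\gamma\theta^N)V_k=\rho V_k .$$

By (7), $\rho<\theta+1/\gamma=1$, so the plan also respects the bound $V_{\max}$. ∎

### B. Proof of Lemma 2

The cost saved by redrawing the cells of $g$ around $g'$ is

$$\begin{aligned}\Delta(g,g')&=H(g',g)-H(g',g')\\&=\sum_i\int_{\mathbb W_{g,i}}\Big(\|q-g_i'\|^2-\min_j\|q-g_j'\|^2\Big)\phi(q)\,dq\ \ge0 .\end{aligned}$$

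By hypothesis, $\Delta(g_k,g_{k+1})\le H(g_k,g_k)-H(g_{k+1},g_{k+1})$. The right side telescopes and $H\ge0$, so $\Delta(g_k,g_{k+1})\to0$.

Every limit point $(g,g')$ of the pairs $(g_k,g_{k+1})$ therefore has $\Delta(g,g')=0$. The integrands are nonnegative, so $\mathbb W_{g,i}\subseteq\mathbb W_{g',i}$ up to a set of zero $\phi$-mass, for each $i$. Both families partition $\mathbb A$ up to null sets, so these inclusions are equalities up to zero $\phi$-mass. Hence $c(g)=c(g')$. The claim follows because $\mathbb G$ is compact and $c$ is continuous. ∎

### C. Proof of Theorem 1

*1) Recursive Feasibility and Safety:* By induction, Lemma 1 and (8) show that (4) is feasible and $g_k\in\mathbb G$ for all $k$. The state and input constraints are part of (4). Moreover, $p_{i,k+1}\in\mathbb P_i(g_k)$ for all $i$, so $p_{k+1}\in\mathbb G$ by (8). This proves (i).

*2) Convergence to the Moving References:* By (3) and (10), Lemma 2 applies, so $c_{k+1}-c_k\to0$. Fix an agent, and let $J_k=V_k+\ell_T(\bar p_k-c_k)$ be its optimal cost. This is a bounded nonnegative sequence. Lemma 1 and the uniform continuity of $\ell_T$ on compact sets give

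$$J_{k+1}\le\rho V_k+\ell_T(\bar p_k-c_{k+1})=J_k-(1-\rho)V_k+o(1).\tag{11}$$

Let $L=\limsup J_k$, and choose an infinite set $K$ of times along which $J_{k+1}\to L$. Then (11) forces $V_k\to0$ along $K$.

We next show that $\delta_k\to0$ along $K$, where $\delta_k=\delta(s_k)$ is the distance in Assumption 4 for $g_k$ and $c_k$. Put $b=\xi_2\beta_1^2\sup_k\delta_k^2$, which is finite by compactness. Fix $t\in(0,1]$ with $bt^2<V_{\max}/\gamma$, and let $\hat s_k$ be the setpoint given by Assumption 4. By (5b) and (6a),

$$\ell^*(x_k,\hat s_k)\le\ell(x_k,u_k,\hat s_k)\le\xi_1V_k+bt^2 .$$

For large $k\in K$, the right side is at most $V_{\max}/\gamma\le\chi$. Assumption 2 then gives a feasible plan with setpoint $\hat s_k$ and tracking cost at most $\gamma(\xi_1V_k+bt^2)$. This plan cannot beat the optimal one, so (6b) and $V_k\ge0$ yield

$$\beta_2\,t\,\delta_k^2\le\gamma(\xi_1V_k+bt^2).$$

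Divide by $t$, let $k\to\infty$ in $K$, and then let $t\to0$. This gives $\delta_k\to0$ along $K$.

By uniform continuity, $\ell_T(\bar p_k-c_k)-\lambda_k\to0$ along $K$. With (C1), we get $J_k\to0$ along $K$, and then (11) gives $L=0$. Thus $J_k\to0$ along the whole sequence, for every agent. By (5a) and the positive definiteness of $\ell_T$,

$$V_{i,k}\to0\ \ \forall i,\qquad p_k-\bar p_k\to0,\qquad\bar p_k-c_k\to0.\tag{12}$$

*3) Finite Time Partition Update:* By (12) and (5a), $z_{i,l}-\bar x_{i,k}\to0$ as $k\to\infty$, for each $l\le N-1$. The same holds for $l=N$ and $l=N+1$, because $f_i$ is Lipschitz and $f_i(\bar x_{i,k},\bar u_{i,k})=\bar x_{i,k}$. We also have $\bar x_{i,k}\in\mathbb X_i^{\rm int}$ and, by (8), $\bar p_{i,k}\in\mathbb P_i(\bar p_k)^{\rm int}$. These margins of size $\epsilon$ show that (9) holds for all large $k$.

Suppose that the updates stop, with final generators $g$. Then $\bar p_k\to c(g)$ by (12). If $g_i\ne c_i(g)$ for all $i$, then (10) also holds for large $k$, which triggers another update. So $g_i=c_i(g)$ for some $i$, and (C2) gives $g=c(g)$. This proves (ii).

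*4) Convergence to Centroidal Configurations:* The error $g_k-c_k$ changes only at updates. If the updates stop, it is eventually zero by Step 3. Otherwise, along the update times,

$$g_{k+1}-c_{k+1}=(\bar p_k-c_k)+(c_k-c_{k+1})\to0 .$$

In both cases $g_k-c_k\to0$. By (12), $p_k-c_k\to0$ and hence $p_k-g_k\to0$. The uniform continuity of $c$ now gives

$$p_k-c(p_k)=(p_k-c_k)+\big(c(g_k)-c(p_k)\big)\to0 .$$

Finally, $p_{k+1}-p_k\to0$, since $p_k-c_k\to0$ and $c_{k+1}-c_k\to0$. If there are finitely many centroidal configurations, $p_k$ eventually stays in arbitrarily small, separated neighborhoods of them and cannot jump from one to another. It therefore converges. This proves (iii). ∎

**Remark 1.** Suppose that (10) is replaced by $H(\bar p_k,g_k)<H(g_k,g_k)$. Lemma 2 then applies directly in Step 2. In Step 3, any $g\ne c(g)$ gives $H(\bar p_k,g)\to H(c(g),g)<H(g,g)$ by (3), so an update occurs without appeal to (C2). The rest of the proof is unchanged.

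### D. Proof of Proposition 1

Statement (ii) implies (C2), and also that at least one update occurs. If there is a last update, its generators are centroidal by (ii) and are positions of admissible setpoints by (9). Then $\lambda_{i,k}=0$ from that point on.

Otherwise, let $p_k\to p^\infty=c(p^\infty)$. Fix an agent and consider the bounded sequence $E_k=J_k-\ell_T(p^\infty-c_k)$. Inequality (11) used neither (C1) nor (C2). Together with Lemma 2, it gives

$$E_{k+1}\le E_k-(1-\rho)V_k+o(1).\tag{13}$$

Hence $V_k\to0$ along any subsequence on which $E_{k+1}\to\limsup E_k$, or on which $E_k\to\liminf E_k$. Along such a subsequence, (5a) gives $\bar p_k\to p^\infty$, and so $E_k\to0$. It follows that $\limsup E_k\le0=\liminf E_k$.

Thus $E_k\to0$, and (13) gives $V_k\to0$ and $\bar p_k\to p^\infty$ along the whole sequence, for every agent. Since the updates never stop, $g_k\to p^\infty$ and $c_k\to p^\infty$. Therefore $\lambda_{i,k}\le\ell_{T,i}(\bar p_{i,k}-c_{i,k})\to0$. ∎
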